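# Learning and Finite-Time Recall of Multilayer Associative Memory Networks of Proportional Widths

Claude

*Autonomous unpublished manuscript*

*Abstract*– **This paper determines the behavior of a multilayer associative memory whose layers are all trained by the gradient method on a penalty functional. The number of patterns and all widths tend to infinity in fixed ratios. We assume smooth odd activations, no thresholds, a sufficiently smooth penalty, and independent symmetrically distributed entries with finite moments for the data and the initial weights. For any fixed depth and any fixed numbers of learning and recall steps, the joint distribution of the neuron states converges, for all stored patterns at once, to a law given by a finite recursion. Except in a boundary case, the recursion decides whether a randomly corrupted cue is mapped into a given neighborhood of its pattern. The result follows from a limit theorem for arbitrary finite compositions of matrix products and smooth odd entrywise maps. We use it to separate equality and inequality associative conditions. Let there be $\alpha n$ random binary patterns of length $n$ and $\gamma n$ neurons in the last hidden layer, with $1/2<\gamma<\min(1,\alpha)$. Under equality conditions an explicit positive fraction of the bits fails, whatever the depth, the other widths and the fixed number of steps. Under inequality conditions a suitable network makes this fraction arbitrarily small.**

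## I. Introduction

Niijima [18] proposed to train an associative memory by imposing inequality conditions on its outputs and minimizing a penalty functional by the gradient method. For one trained nonlinear layer, he found regions that the network maps near the stored patterns, and he argued that inequality conditions are less restrictive than equality conditions. He left open the description of such regions, and the learning problem, for multilayer networks.

For random patterns and one layer of weights, the regions have been studied through the fate of a typical noisy cue. Gardner, Derrida and Mottishaw [10] computed the first recall steps of the correlation rule. Kepler and Abbott [15] and Krauth, Nadal and Mézard [17] related recall to the margins of the stored patterns.

For trained multilayer networks, the natural regime of an associative memory is difficult. The numbers of patterns, inputs, hidden neurons and outputs are all of one order, and learning changes each weight matrix by a matrix of its own size and of extensive rank. The exact theories of gradient learning known to us avoid this regime. They keep the number of patterns fixed [24], keep the number of hidden neurons fixed [6], [13], make a single step of essentially rank one [2], or use linear neurons [4]. Nonlinear networks of proportional widths have been analyzed rigorously before training [9], [19]. A recent physical theory [8] treats Bayesian equilibrium in proportional recurrent networks, using a Gaussian equivalence for the nonlinear units.

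In this paper we solve this regime for a fixed number of steps. Learning and recall are both compositions of matrix products and entrywise maps. Section II gives a limit theorem for all such compositions with smooth odd maps, together with rules for computing the limit.

Several ideas behind that theorem are borrowed. Describing a computation by a program follows [24], where only finitely many vectors are propagated. The product rule is the Wick rule of free probability [23]. The principle that an entrywise map acts on spectra as a linear term plus independent noise goes back to work such as [19]. The closest results are those of Speicher and Wendel [21] and Bernard and Hruza [3] on invariant ensembles. We use the graph matrices of [1] in the way that [12], [14] use diagrams for vector iterations. What is added here is the joint entrywise limit under any finite alternation of the two operations. We also add a bound on finite differences, which allows nonpolynomial maps of binary data.

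Section III applies the theorem to the penalty method and to the regions of a multilayer network. Section IV compares equality and inequality conditions at every depth. Section V works out a closed formula for a three-layer network with a trained hidden layer. Section VI states what remains open.

## II. Matrix Schemes and Their Limits

Fix finitely many disjoint index sets $I_\sigma$ with $|I_\sigma|/n\to\alpha_\sigma\in(0,\infty)$. A matrix has *type* $(\sigma,\tau)$ if its rows are indexed by $I_\sigma$ and its columns by $I_\tau$. The type is *mixed* if $\sigma\ne\tau$. We put

$$A*B=AB/\sqrt n .$$

For each unordered pair $\sigma\neq\tau$, fix a finite-dimensional random vector $\xi^{\sigma\tau}$ that has finite moments of all orders and the same law as $-\xi^{\sigma\tau}$. Every *position* $\{i,j\}$, with $i\in I_\sigma$ and $j\in I_\tau$, carries an independent copy of it. A *source* is the matrix formed by one coordinate of these copies.

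We call $\phi:R^k\to R$ *regular* if it is differentiable and its gradient is Lipschitz on the ball of radius $K$, with a constant bounded by a polynomial in $K$. A *scheme* is a finite list of matrices, built by instructions that do not depend on $n$. Each matrix is one of the following:

- a source, or $\sqrt n$ times an identity matrix;
- a transpose, a linear combination or a $*$-product of earlier matrices of matching types;
- $\phi(A_1,\dots,A_k)$, computed entrywise, where the $A_r$ are earlier matrices of one mixed type, $\phi$ is regular and $\phi(-z)=-\phi(z)$.

We next describe the limit. A *letter* of mixed type is a centered random variable. The coordinates of $\xi^{\sigma\tau}$ are letters, and rule (R3) below creates others. The letter $b^T$ is the variable $b$ with its type reversed.

If $b_r$ has type $(\sigma_{r-1},\sigma_r)$, then $[b_1|\cdots|b_k]$ is a *word* of type $(\sigma_0,\sigma_k)$, linear in each letter. Its transpose is $[b_k^T|\cdots|b_1^T]$. A word of length one is its letter, and each type $(\sigma,\sigma)$ has an empty word.

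A word of mixed type $(\sigma,\tau)$ and length at least two is also a random variable, the same variable as its transpose. These *Gaussian words* are centered, jointly Gaussian and independent of $\xi^{\sigma\tau}$. Two of them are uncorrelated unless they pass through the same sequence of types. In that case

$$E\,[b_1|\cdots|b_k][c_1|\cdots|c_k]=\prod_{r=1}^{k-1}\alpha_{\sigma_r}\prod_{r=1}^{k}E\,b_rc_r. \tag{1}$$

Each matrix $A$ of a scheme receives a *symbol* $\hat A$, which is a finite linear combination of words.

**(R1)** The symbol of a source is the corresponding coordinate of $\xi^{\sigma\tau}$. The symbol of $\sqrt n\,I$ is the empty word. Symbols respect transposes and linear combinations.

**(R2)** The symbol of $A*B$ is $\hat A*\hat B$. This product is bilinear and has the empty words as units. If $u,v$ are possibly empty words and the letters $b,c$ have types $(\rho,\sigma)$, $(\sigma,\tau)$, then

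$$[u|b]*[c|v]=[u|b|c|v]+\alpha_\sigma (E\,bc)\;u*v, \tag{2}$$

where the last term is present only when $\rho=\tau$.

**(R3)** The variable $z=\phi(\hat A_1,\dots,\hat A_k)$ is a function of $\xi^{\sigma\tau}$ and of finitely many Gaussian words. Let $\Pi z$ be its orthogonal projection on the span of those words. Declare $z-\Pi z$ a new letter. The symbol of $\phi(A_1,\dots,A_k)$ is the sum of $\Pi z$ and this letter.

These rules require only finitely many finite-dimensional integrals.

*Theorem 1:* Every scheme has the following properties.

(i) If $A_1,\dots,A_k$ have mixed type $(\sigma,\tau)$ and $\psi$ is regular, then, in probability,

$$\max_{i\in I_\sigma}\Big|\frac1{|I_\tau|}\sum_{j\in I_\tau}\psi\big((A_1)_{ij},\dots,(A_k)_{ij}\big)-E\,\psi(\hat A_1,\dots,\hat A_k)\Big|\to0. \tag{3}$$

(ii) For each matrix $A$, the singular value distribution of $A/\sqrt n$ converges weakly in probability to a compactly supported law. The symbol $\hat A$ is a $*$-polynomial in its letters. The same law is obtained by substituting in this polynomial Gaussian sources that have the covariances of the letters.

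If all $\xi^{\sigma\tau}$ are Gaussian, it suffices that the odd functions $\phi$ themselves, rather than their gradients, be Lipschitz on balls with polynomially bounded constants.

*Proof:* See Appendix. □

## III. Learning Method and Regions of Recall

We consider a network with $L\ge2$ layers of weights, acting on row vectors:

$$y_0=x,\qquad h_l=y_{l-1}W_l/\sqrt n,\qquad y_l=f_l(h_l),\qquad l=1,\dots,L. \tag{4}$$

Layer $l$ has $n_l$ neurons, where $n_0=n_L=n$ and $n_l/n\to\alpha_l\in(0,\infty)$. We put $\varphi(x)=y_L$. Each $f_l$ is odd and has bounded derivatives of orders one to three. The logistic function of [18] becomes $\tanh$ after an affine change of variables.

Let $x^1,\dots,x^m$ be the stored patterns, with $m/n\to\alpha\in(0,\infty)$, and let $s^\nu$ be a cue for $x^\nu$. The pairs $(x^\nu_i,s^\nu_i)$ are independent copies of a pair $(x,s)$ that has all moments finite and the same law as $(-x,-s)$. This includes binary patterns with random flips and analog patterns with additive noise. The initial weights are independent of these pairs and of one another. Within each layer they have a common symmetric law with all moments finite.

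The weights are learned from the functional

$$J=\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2+\sum_{\nu=1}^m\sum_{i=1}^n\ell\big(x^\nu_i,\;h_L(x^\nu)_i\big), \tag{5}$$

where $\ell(-x,-h)=\ell(x,h)$ and $\partial\ell/\partial h$ is regular. The equality conditions $h=x$ correspond to $\ell=C(h-x)^2$. The inequality conditions $xh\ge1$ correspond to $\ell=C(1-xh)_+^p$, and every $p\ge3$ is allowed.

Let $Y_0=X$ have the patterns as rows. One gradient step is

$$H_l=Y_{l-1}*W_l,\qquad Y_l=f_l(H_l), \tag{6}$$

$$\Delta_L=\frac{\partial\ell}{\partial h}(X,H_L),\qquad \Delta_l=f_l'(H_l)\circ(\Delta_{l+1}*W_{l+1}^T)\quad(l<L), \tag{7}$$

$$W_l\leftarrow W_l-\eta_l\big(\lambda W_l+Y_{l-1}^T*\Delta_l\big), \tag{8}$$

where $\circ$ is the entrywise product. The numbers $\lambda$ and $\eta_l\geq0$ do not depend on $n$.

After $T$ steps we freeze the weights and iterate $\varphi$. In analogy with the extended domains of [18], define

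$$D^q_\delta(x^\nu)=\{s\mid \|\varphi^q(s)-x^\nu\|^2\le\delta n\}.$$

*Theorem 2:* Fix $L$, $T$ and $q$. Under the assumptions of this section the following statements hold.

(i) For each neuron of a given layer, list its fields, outputs and errors $\Delta_l$ on $x^\nu$ during learning, and its fields and outputs during $q$ recall steps from $s^\nu$. The empirical law of these lists converges to the law computed by (R1)–(R3). The convergence is in the sense of (3), uniformly in $\nu$.

(ii) Let $\hat S_q$ be the symbol of the matrix with rows $\varphi^q(s^\nu)$, and put $e_q=E(\hat S_q-x)^2$. With probability tending to one, $s^\nu\in D^q_\delta(x^\nu)$ holds for every $\nu$ if $\delta>e_q$, and for no $\nu$ if $\delta<e_q$.

(iii) The singular value distribution of each trained $W_l/\sqrt n$ converges to the compactly supported law of Theorem 1(ii).

If $(x,s)$ and the initial weights are odd Lipschitz functions of centered Gaussian vectors, the same statements hold for the quadratic penalty $C(1-xh)_+^2$ of [18].

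*Proof:* Use one index set for the patterns and one for each of the layers $0,\dots,L-1$. Identify layer $L$ with layer $0$. The patterns, the cues and the initial weights are sources. The functions $f_l$, $\partial\ell/\partial h$ and $(h,r)\mapsto f_l'(h)r$ are odd and regular. Hence (6)–(8), followed by $q$ passes of the cue matrix through (4), form a scheme. Theorem 1 gives (i) and (iii). The test function $(s-x)^2$ gives (ii). The last assertion follows from the Gaussian case of Theorem 1. □

Momentum, tied weights, learning from noisy inputs and back-propagation through several recall steps also give schemes, so Theorem 1 applies to them as well.

## IV. Equality and Inequality Associative Conditions

Suppose that the last hidden layer has relative width $\alpha_{L-1}=\gamma<\min(1,\alpha)$. Let $\theta=\theta(\alpha,\gamma)$ be the limiting share of $\|X\|_F^2$ carried by the $n_{L-1}$ largest singular values of $X$. The Marchenko–Pastur law determines $\theta$, and $\theta<1$. Let $\Phi$ be the standard normal distribution function.

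*Theorem 3:* In the setting of Theorem 2, let $\ell=C(h-x)^2$. The output field $h_L(s^\nu)$ has the symbol

$$ax+ds+\kappa Z, \tag{9}$$

where $Z$ is standard Gaussian and independent of $(x,s)$. The constants $a,d,\kappa$ depend on the law of $(x,s)$ only through its covariance.

Suppose further that the patterns are uniform on $\{-1,1\}^n$, and fix $\mu>0$. The fraction of pairs $(\nu,i)$ with $x_i^\nu h_L(x^\nu)_i<\mu$ is, in probability, at least

$$\Phi\Big(-\sqrt{\theta/(1-\theta)}\Big)-o(1). \tag{10}$$

The constant in (10) does not depend on $L$, $T$, the other widths, the activations or the step sizes.

*Proof:* The matrix $\Delta_L=2C(H_L-X)$ is a linear combination, and $Y_L$ is not used in learning. Thus, up to the output field of the first recall pass, (R3) is never applied to a matrix indexed by patterns and visible neurons. The only letters of that type are $x$ and $s$, and they enter the rest of the recursion only through (1) and (2). This proves (9).

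For the second assertion take $s=x$, and write the symbol as $a'x+\kappa Z$ with $\kappa\ge0$. The rank of $H_L$ is at most $n_{L-1}$. Projecting $X$ on the column space of $H_L$ gives

$$\langle H_L,X\rangle^2\le(\theta+o(1))\,\|H_L\|_F^2\,\|X\|_F^2 .$$

By (3), this yields $a'^2\le\theta(a'^2+\kappa^2)$. If $\kappa=0$, then $a'=0$. Otherwise $a'/\kappa\le\sqrt{\theta/(1-\theta)}$. In both cases $P(a'+\kappa xZ\le0)$ is at least the constant in (10). Now apply (3) to a smooth function of $xh$ lying between the indicators of $(-\infty,0]$ and $(-\infty,\mu)$. □

Thus equality learning cannot distinguish binary patterns from Gaussian ones at any depth. A related effect for shallow autoencoders was found in [16]. Inequality conditions escape (10).

*Theorem 4:* Let $\gamma>1/2$ and $\alpha>0$, and let the patterns be uniform on $\{-1,1\}^n$. Take $L=3$, $f_1=\tanh$, $f_2(h)=h$, $\alpha_2=\gamma$, standard Gaussian initial weights, $\ell=(1-xh)_+^2$ and $\lambda=\eta_1=\eta_3=0$. There are constants $\alpha_1,\eta_2,C$, depending only on $\alpha$ and $\gamma$, with the following property. With probability tending to one, after $T$ steps at most a fraction $C/T$ of the pairs $(\nu,i)$ have $x_i^\nu h_3(x^\nu)_i<1/2$.

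*Proof:* All estimates below hold with probability tending to one.

Given $X$, the columns of $Y_1$ are independent and centered. Each is a Lipschitz function of a Gaussian vector, with constant $\|X\|_{op}/\sqrt n=O(1)$, so they are uniformly subgaussian. Their covariance is $\sum_kc_k^2R^{\circ k}$, where $R=XX^T/n$ and the $c_k$ are the normalized Hermite coefficients of $\tanh$. All terms are positive semidefinite, and $c_k\ne0$ for some $k\ge3$. For this $k$ we have $\|R^{\circ k}-I\|_{op}\to0$, because the off-diagonal entries of $R$ are $O(\sqrt{\log n/n})$.

For $n_1\geq m$, the sample covariance of these columns differs from their covariance by $O(\sqrt{m/n_1})$ in operator norm [22, Remark 5.40]. Hence, for large $\alpha_1$, all eigenvalues of $Y_1Y_1^T/n$ lie between two positive constants.

We next use Gordon's theorem [11]. For a standard Gaussian $k\times n$ matrix $G$ and a closed set $U$ of unit vectors, it states that

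$$\min_{u\in U}\|Gu\|\ge\sqrt{k-1}-E\max_{u\in U}g\cdot u-t$$

with probability at least $1-e^{-t^2/2}$, where $g$ is a standard Gaussian vector. For the unit vectors of an orthant the expectation is at most $\sqrt{n/2}$. Since $\gamma>1/2$, there is $c>0$ such that $\|W_3(x^\nu\circ u)\|\ge c\sqrt n\|u\|$ for all $\nu$ and all $u\ge0$. By the minimax theorem,

$$\max_{\|z\|\le1}\min_ix^\nu_i(zW_3)_i=\min_{u\ge0,\ \sum u_i=1}\|W_3(x^\nu\circ u)\|\ge c .$$

So there is a matrix $Q$, with rows of norm at most $\sqrt n/c$, such that $Q*W_3$ satisfies every inequality condition. Put $W^*=\sqrt n\,Y_1^T(Y_1Y_1^T)^{-1}Q$. Then $\|W^*\|_F=O(n)$, and $J=0$ at $W_2=W^*$.

The functional is convex in $W_2$, and its gradient is Lipschitz with a bounded constant. For a small constant step size, the standard estimate for the gradient method gives

$$J\le\frac{\|W_2(0)-W^*\|_F^2}{2\eta_2T}=O(n^2/T).$$

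Each pair with margin below $1/2$ contributes at least $1/4$ to $J$. □

The width $1/2$ is Cover's ratio [7]. For $1/2<\gamma<1$, equality learning therefore cannot store more than $\gamma n$ patterns with vanishing error, while inequality learning can store any fixed multiple of $n$. As $\alpha\to\infty$ we have $\theta\to\gamma$. For large $\alpha$ and $\gamma$ near $1/2$, the bound (10) is close to $16$ percent.

## V. Three-layer Autoassociative Memory Network

We carry out the recursion for one step of learning in the hidden layer. Take $L=2$, $f_1=f$, $\alpha_1=\gamma$, $T=1$, $\eta_1=\eta$ and $\lambda=\eta_2=0$. Take $\ell=-xh$, which up to constants is the linearization at $h=0$ of the penalties above. Let $x$, $s$ and the initial weights have variance one, and put $M=E\,xs$.

Let $(g,g')$ and $(r,r')$ be standard Gaussian pairs of correlation $M$, and let $Z'$ be standard Gaussian, the three being independent. Put

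$$c=Ef'(g),\qquad u=g'+\eta\Big(Mf'(g)r+\alpha c\,r'+\sqrt{\alpha Ef'(g)^2}\;Z'\Big),\qquad c'=Ef'(u).$$

*Theorem 5:* For this network the hidden field of a cue has the limiting law of $u$. The output field has the form (9), with

$$a=\gamma\eta M\,E[f'(g)f'(u)],\qquad d=\gamma\eta\alpha cc',\qquad \kappa^2=\gamma Ef(u)^2+\alpha(\gamma\eta cc')^2. \tag{11}$$

*Proof:* Let $w$ and $v$ be the letters of the initial $W_1$ and $W_2$. Put $g=[x|w]$, $g'=[s|w]$, $r=[x|v^T]$ and $r'=[s|v^T]$. The symbol of $-\Delta_1$ is $f'(g)r=cr+b$, where $b$ is a new letter of variance $Ef'(g)^2-c^2$. By (2), the trained $W_1$ has the symbol

$$w+\eta\big(c[x^T|x|v^T]+\alpha c\,v^T+[x^T|b]\big).$$

Multiplying by $s$ on the left gives

$$u=g'+\eta\big(Mf'(g)r+\alpha c\,r'+c[s|x^T|x|v^T]+[s|x^T|b]\big).$$

By (1), the last two terms have total variance $\alpha Ef'(g)^2$ and are independent of the others.

By Gaussian integration by parts, the words $r$, $r'$ and $[s|x^T|x|v^T]$ appear in $\Pi f(u)$ with coefficients $\eta M\,E[f'(g)f'(u)]$, $\eta\alpha cc'$ and $\eta cc'$. In $f(u)*v$ only these three words contract. They give $\gamma x$, $\gamma s$ and $\gamma[s|x^T|x]$, and $[s|x^T|x]$ has variance $\alpha$. The uncontracted terms form an independent Gaussian variable of variance $\gamma Ef(u)^2$. □

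For $f=\tanh$, learning creates an effective self-connection $d$, and $a/\kappa$ stays bounded as $\gamma\to\infty$. Suppose instead that $f\neq0$ and $c=0$, and let $M>0$. The Hermite expansion gives $E[f'(g)f'(g')]>0$, so $a>0$ for small $\eta>0$. Moreover $d=0$, and $a/\kappa$ is proportional to $\sqrt\gamma$. A sufficiently wide hidden layer then recovers all but an arbitrarily small fraction of the signs of binary patterns, at any fixed load.

## VI. Concluding Remarks

We obtained the exact limit of gradient learning and recall in multilayer networks whose widths are proportional to the number of patterns. It describes the regions asked for in [18] as they are seen by random cues. It also shows that the restriction caused by equality conditions persists at every depth.

The numbers of steps are fixed in the limit theorem, so we make no claim about exact fixed points, infinite recall times or worst-case cues. Thresholds and activations that are not odd are excluded. For exactly binary patterns, Theorem 2 covers the penalties $(1-xh)_+^p$ with $p\ge3$, and the case $p=2$ remains open.

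## Appendix

*Proof of Theorem 1:* Constants $C$ may depend on the scheme and on fixed exponents, but not on $n$ or $K$. For a random matrix and $p\geq2$ put

$$\|A\|_p=\big(E\,n^{-1}\mathrm{tr}\,(A^TA/n)^{p/2}\big)^{1/p}.$$

The Hölder and Cauchy–Schwarz inequalities give

$$\|A*B\|_p\le\|A\|_{2p}\|B\|_{2p},\qquad \|A\|_p^p\le\|A\|_2\|A\|_{2p-2}^{p-1}. \tag{A1}$$

The second inequality also holds for $L^p$ norms of random variables.

All our constructions commute with permutations of each index set. Hence the entries of a matrix of mixed type are identically distributed, and $\|A\|_2$ is comparable with $\|A_{ij}\|_{L^2}$.

### A. Bounds for the matrices of a scheme

Let $t$ denote a position together with a new value for its vector. Let $dt$ be counting measure on positions times the law of the new value. Write $\partial_tA$ for the change of $A$ under this replacement. Let $\Lambda(A)$ be the smallest number such that

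$$\|\partial_tA\|_F\le\Lambda(A)\ \text{ for almost all }t,\qquad \int\langle Z,\partial_tA\rangle^2dt\le\Lambda(A)^2\|Z\|_F^2\ \text{ for all }Z .$$

Put $N(A)=\|A\|_{op}/\sqrt n$. Both $\Lambda(A)$ and $N(A)$ are random variables.

By [5, Theorem 2], a function $F$ of independent variables satisfies

$$\|F-EF\|_{L^p}\le C_0\sqrt p\,\Big\|\Big(\int(\partial_tF)^2dt\Big)^{1/2}\Big\|_{L^p},\qquad p\ge2,$$

with an absolute constant $C_0$. Therefore

$$\|\langle Z,A-EA\rangle\|_{L^p}\le C_0\sqrt p\,\|Z\|_F\,\|\Lambda(A)\|_{L^p}. \tag{A2}$$

The operator norm is at most twice the maximum of $u^TAv$ over a net of $9^{|I_\sigma|+|I_\tau|}$ pairs of unit vectors. Using (A2) with the exponent $pn$, we get

$$\|N(A)\|_{L^{pn}}\le C\,\|\Lambda(A)\|_{L^{pn}}\qquad\text{if }EA=0. \tag{A3}$$

For $K\ge1$, truncate the scheme as follows. Replace each source entry of modulus greater than $K$ by zero. Replace each $\phi$ by $\phi_K(z)=\phi(z)\chi(z/K)$, where $\chi$ is a smooth even cutoff equal to one on the unit ball. Let $A^K$ be the matrix that then replaces $A$.

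Negating the vectors at all positions that contain an index $i$ preserves their joint law. In every matrix it negates the row and the column indexed by $i$. Hence $EA^K=0$ for mixed types. For the same reason $EA=0$.

*Lemma 1:* There is $c$ such that, for all $p\ge2$, all $\beta>0$ and every matrix $A$ of the scheme,

$$\|\Lambda(A^K)+N(A^K)\|_{L^{pn}}\le CK^c,\qquad \|A-A^K\|_p\le CK^{-\beta}.$$

For mixed types we also have $\|A_{ij}-A^K_{ij}\|_{L^p}\le CK^{-\beta}$. In particular, $\|A\|_p$ is bounded, and so are all entry moments for mixed types.

*Proof:* We first show that

$$\Lambda(A*B)\le N(A)\Lambda(B)+\Lambda(A)N(B)+C\Lambda(A)\Lambda(B), \tag{A4}$$

$$\Lambda(\phi_K(A_1,\dots,A_k))\le CK^C\sum_r\big(\Lambda(A_r)+\Lambda(A_r)^2\big). \tag{A5}$$

In both cases the required bound on the Frobenius norm of a single difference is immediate. We check the integral bound.

For (A4), write $\partial_t(AB)=A\,\partial_tB+(\partial_tA)B+\partial_tA\,\partial_tB$. The first two terms give the first two terms of (A4). Let $z_j$ be the columns of $Z$, and let $e_k$ run over the coordinate vectors of the summed index. Then

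$$\int\langle Z,\partial_tA\,\partial_tB\rangle^2dt\le\Lambda(B)^2\sum_{j,k}\int\langle z_je_k^T,\partial_tA\rangle^2dt\le Cn\,\Lambda(A)^2\Lambda(B)^2\|Z\|_F^2 .$$

The normalization of $*$ cancels the factor $n$.

For (A5), apply Taylor's formula to each entry. The linear term only multiplies the entries of $Z$ by numbers of size at most $CK^C$ that do not depend on $t$. The remainder is at most $CK^C\sum_r(\partial_tA_r)_{ij}^2$ in modulus. By the Cauchy–Schwarz inequality,

$$\int\Big(\sum_{i,j}|Z_{ij}|(\partial_tA_r)_{ij}^2\Big)^2dt\le\Lambda(A_r)^2\sum_{i,j}Z_{ij}^2\int(\partial_tA_r)_{ij}^2\,dt\le\Lambda(A_r)^4\|Z\|_F^2 .$$

This proves (A5).

The first bound of the lemma now follows by induction along the scheme, for all $p$ together. A truncated source has $\Lambda\le2K$. For products use (A4), $N(A*B)\le N(A)N(B)$ and Hölder's inequality. For sources and entrywise maps bound $\Lambda$ first, and then $N$ by (A3). Consequently $\|A^K\|_p\le CK^c$. By (A2), the same bound holds for $\|A^K_{ij}\|_{L^p}$ in mixed types.

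We prove the remaining bounds by a second induction. It suffices to establish them for $p=2$ and all $\beta$. Indeed, apply the second inequality of (A1) to $A^{2K}-A^K$, or to one of its entries, and sum over $K,2K,4K,\dots$. This gives all $p$.

For sources, the case $p=2$ follows from the moment assumption. For products it follows from

$$\|A*B-A^K*B^K\|_2\le\|A-A^K\|_4\|B\|_4+\|A^K\|_4\|B-B^K\|_4 .$$

For an entrywise map, let $z$ and $z^K$ be its original and truncated arguments at one entry. Then

$$|\phi(z)-\phi_K(z^K)|\le C|\phi(z)|\,1_{\{\|z\|>K\}}+CK^C\|z-z^K\| .$$

By the induction hypothesis, both terms are $O(K^{-\beta})$ in every $L^p$. □

For Gaussian sources, define $\Lambda(A)$ instead as the local Lipschitz constant of $A$, in Frobenius norm, as a function of the underlying standard Gaussian variables, and leave the sources untruncated. Then (A2) is the Maurey–Pisier inequality [20]. The bounds (A4) and (A5) hold without their second-order terms, and they need only a Lipschitz bound on $\phi_K$. The rest of the proof is unchanged.

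### B. Graph matrices

Write the vector at each position as a function of an infinite sequence of independent uniform signs. For a finite set $S$ of positive integers, let $\epsilon_S$ be the product of the signs numbered by $S$.

Our graphs are finite and simple. Their vertices have types $\sigma$. Each edge joins different types and carries a nonempty label $S$. There are two ordered roots, which may coincide, and no other vertex is isolated. If $G$ has $v$ vertices, put

$$\mathcal M(G)_{ij}=n^{-(v-2)/2}\sum_{\iota}\ \prod_{e\in G}\epsilon_{S(e)}(\iota(e)).$$

The sum runs over the injective, type-preserving maps $\iota$ from vertices to indices that send the roots to $i$ and $j$.

Orthogonality of sign products gives $\|\mathcal M(G)\|_2=O(1)$. It also shows that nonisomorphic graphs give orthogonal matrices. If the roots are distinct, the mean square of an off-diagonal entry tends to

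$$\omega(G)=|\mathrm{Aut}\,G|\prod_{y\text{ not a root}}\alpha_{\mathrm{type}(y)} .$$

We define three families of graphs by simultaneous induction.

- A *bundle* has two roots of different types. They are joined in parallel by at most one edge and by finitely many chains of length at least two.
- A *brick* is a bundle that is neither empty nor a single chain of length at least two.
- A *chain* of length $k$ consists of $k$ bricks joined end to end. For $k=0$ it is one vertex, and its matrix is $\sqrt n\,I$.

By induction, every vertex of a chain lies on a simple path between the roots. The only vertices that separate the roots are the joints between bricks. A chain of length at least two stays connected when its roots are removed. Thus a chain determines its bricks, and a bundle determines its parallel parts.

For each unordered pair $\sigma\ne\tau$, take one sequence of signs. Take also independent variables $g_H\sim\mathcal N(0,\omega(H))$, one for each isomorphism class of chains $H$ of type $(\sigma,\tau)$ and length at least two. To the bundle with edge label $S$, empty if there is no edge, and with $k_H$ copies of $H$, assign

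$$\epsilon_S\prod_H \mathrm{He}_{k_H}(g_H). \tag{A6}$$

Here $\mathrm{He}_k$ is the monic Hermite polynomial for the variance $\omega(H)$. The variables (A6) form an orthogonal basis of $L^2$, and their mean squares are the numbers $\omega$ of the bundles. Hence $L^2$ is the orthogonal sum of the constants, the Gaussian span $\mathcal G$ of the $g_H$, and the closed span $\mathcal B$ of the bricks.

Let $\mathcal H$ be the Hilbert space that has the chains of type $(\sigma,\tau)$ as an orthogonal basis, with squared norms $\omega$. The one-vertex chain has squared norm $1/\alpha_\sigma$. For mixed types, $\mathcal H=\mathcal G\oplus\mathcal B$. Every finite combination $a$ of chains satisfies

$$\|\mathcal M(a)\|_2^2\to\alpha_\sigma\alpha_\tau\|a\|^2. \tag{A7}$$

This construction realizes the rules of Section II. A word in bricks is the corresponding chain. Its norm agrees with (1), so words extend by multilinearity and continuity to all letters in $\mathcal B$. The coordinates of $\xi^{\sigma\tau}$ lie in $\mathcal B$. In (R3), the part of $\mathcal G$ orthogonal to the words on which $z$ depends is independent of $z$. Therefore $\Pi z$ is the projection of $z$ on all of $\mathcal G$, and $z-\Pi z\in\mathcal B$ whenever $Ez=0$.

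*Lemma 2:* Finite combinations of chains have the following properties.

(i) $\|\mathcal M(a)\|_p=O(1)$ for every $p$.

(ii) $\|\mathcal M(a)*\mathcal M(b)-\mathcal M(a*b)\|_p\to0$ for every $p$.

(iii) For a mixed type, the entries $\mathcal M(a)_{ij}$ at one position have bounded moments of all orders. They converge jointly in law to the variables $a$.

*Proof:* (i) Let $G$ be a nonempty chain with $v$ vertices. Color every index independently and uniformly by a vertex of $G$. Let $\mathcal M'$ retain only the maps that respect the colors. Then $\mathcal M(G)$ is $v^v$ times the average of $\mathcal M'$, so it suffices to treat one coloring.

A term of $\mathrm{tr}(\mathcal M'^T\mathcal M')^k$ consists of $2k$ copies of $G$. Its expectation vanishes unless every position in it is used at least twice, necessarily by copies of the same edge. Fix a path of $l$ edges between the roots. Its copies form a closed walk with at most $kl$ distinct edges, and so they use at most $kl+1$ indices. Each of the other $v-l-1$ vertices has at most $k$ distinct images. Hence $O(n^{k(v-1)+1})$ terms survive, and $\|\mathcal M'\|_{2k}=O(1)$.

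(ii) Let $G$ and $G'$ be nonempty chains, with roots $(y,z)$ and $(z,y')$. Group the terms of $\mathcal M(G)*\mathcal M(G')$ by the matching that records which vertices of $G-z$ and $G'-z$ receive the same index. Merge the matched vertices, and combine the labels of coinciding edges by symmetric difference. Edges with empty labels disappear.

Suppose the matching has $k$ pairs. Let $U$ be the set of vertices other than $y,y'$ that become isolated. Summing over their indices shows that the group equals

$$n^{(|U|-k)/2}\Big(\prod_{u\in U}\alpha_{\mathrm{type}(u)}+o(1)\Big)\,\mathcal M(G''), \tag{A8}$$

where $G''$ is the remaining graph. Groups with $|U|<k$ tend to zero in $\|\cdot\|_2$. The empty matching gives the concatenation of $G$ and $G'$.

Now let $|U|\ge k\ge1$. The two chains share $k+1$ vertices, including $z$. In either chain, the vertices of $U$ and all their neighbors are shared. The chains are connected and $y,y'\notin U$, so $U$ has a neighbor outside $U$ in each of them. Hence exactly one shared vertex $z_0$ lies outside $U$, and $|U|=k$.

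The set $U$ is a union of components of $G-z_0$. Every such component contains a root, and $y\notin U$. So $U$ is the component of $z$, and $z_0$ is either $y$ or a joint. The same argument applies to $G'$. Since all edges at $U$ cancel, the matching is an isomorphism between a final segment $P$ of $G$ and a reversed initial segment of $G'$.

There are $|\mathrm{Aut}\,P|$ such matchings. By (A8), they delete both segments with total limiting coefficient $\alpha_{\mathrm{type}(z)}\omega(P)$. These are exactly the terms obtained by iterating (2). This proves (ii) for $p=2$. The other exponents follow from (i) and (A1).

(iii) Multiply the $(i,j)$ entries of two graph matrices of the same mixed type, and group the terms by the matching of their non-root vertices. Formula (A8) holds again, now with $|U|\le k$. All coefficients are therefore bounded, and iteration bounds all moments.

Let one factor be a chain $H$ of length at least two, and let the other be a bundle $G$ with $k_H$ copies of $H$. If $|U|=k$, every matched vertex becomes isolated. The interior of $H$ is connected, so either the matching is empty or it identifies $H$ with one of its copies in $G$. Thus, in every $L^p$,

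$$\mathcal M(H)_{ij}\,\mathcal M(G)_{ij}=\mathcal M(G+H)_{ij}+k_H\,\omega(H)\,\mathcal M(G-H)_{ij}+o(1),$$

where $G\pm H$ has one copy of $H$ more or less.

This is the Hermite recursion. Up to $o(1)$, the entry of a bundle is therefore (A6) evaluated at $g_H=\mathcal M(H)_{ij}$. The entry of a nonempty bundle has mean zero. Hence all joint moments of the signs at $\{i,j\}$ and the $\mathcal M(H)_{ij}$ tend to those of the signs and the independent $g_H$. These moments determine the law, and (iii) follows. □

### C. Passage to the limit

Write $A\rightsquigarrow a$ if

$$\lim_{k\to\infty}\limsup_{n\to\infty}\|A-\mathcal M(a_k)\|_2=0$$

for finite combinations $a_k\to a$ in $\mathcal H$. By (A7), the choice of the $a_k$ does not matter. We prove $A\rightsquigarrow\hat A$ by induction along the scheme. For a source this is its expansion in sign products. Identities and linear operations are immediate.

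Consider a product $A*B$. Approximate the finitely many letters in $\hat A$ and $\hat B$ by finite combinations of bricks, obtaining $a_k$ and $b_k$. By (2), every fixed product of these approximations and their transposes converges in $\mathcal H$.

Apply Lemma 2(ii) and (A7) to $(a_k^T*a_k)*(a_k^T*a_k)$. This shows that $\limsup_n\|\mathcal M(a_k)\|_8$ is bounded in $k$. Lemma 1 and (A1) then give

$$\lim_k\limsup_n\|A-\mathcal M(a_k)\|_4=0,$$

and the same holds for $B$. By (A1) and Lemma 2(ii), $A*B\rightsquigarrow\hat A*\hat B$.

Consider next $A=\phi(A_1,\dots,A_k)$, and put $z=\phi(\hat A_1,\dots,\hat A_k)$. Let $b$ be any finite combination of chains. By Lemma 2(iii) and the induction hypothesis,

$$\big((A_1)_{ij},\dots,(A_k)_{ij},\mathcal M(b)_{ij}\big)\to(\hat A_1,\dots,\hat A_k,b) \tag{A9}$$

in law. All moments are bounded. Hence $Ez=\lim EA_{ij}=0$, so $z\in\mathcal H$, and

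$$E(A_{ij}-\mathcal M(b)_{ij})^2\to E(z-b)^2 .$$

Letting $b\to z$ gives $A\rightsquigarrow z$. The induction is complete.

We now prove (i) of the theorem. Let $F_i$ be the row average in (3). By (A9), $EF_i\to E\psi(\hat A_1,\dots,\hat A_k)$. Let $F_i^K$ be the same average formed with $\psi_K$ and the $A_r^K$. Oddness was not used in (A5), so (A2) gives

$$\|F_i^K-EF_i^K\|_{L^8}\le CK^Cn^{-1/2}.$$

The last estimate in the proof of Lemma 1 gives $\|F_i-F_i^K\|_{L^8}\le CK^{-\beta}$. Take $K$ to be a small power of $n$ and $\beta$ large. Then $\|F_i-EF_i\|_{L^8}\le Cn^{-1/4}$. Markov's inequality and a union bound over $i$ prove (3).

Finally, let $B$ have type $(\tau,\tau)$. Nonempty chains have matrices with zero diagonal, and $|n^{-3/2}\mathrm{tr}\,B|\le C\|B\|_F/n$. Therefore $n^{-3/2}\mathrm{tr}\,B$ converges in $L^2$ to $\alpha_\tau$ times the coefficient of the empty word in $\hat B$. Applied to the $*$-powers of $A^T*A$, this gives convergence of all even moments of the singular values. By (2), the limits depend on the letters only through their covariances.

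Solving (2) for its longest word shows, by induction on length, that $\hat A$ is a $*$-polynomial in its letters. Substitute Gaussian sources with the same covariances. The resulting matrix has the same limiting moments, and its norm $N$ is bounded with probability tending to one. The moments therefore determine a compactly supported law. This proves (ii). □
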